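# Convergence Rates for Coordinate Descent with Coupled Constraints: A Threshold at Two Coordinates

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When a model has too many parameters to update at once, and the parameters are tied together by constraints, it is natural to change a few coordinates at a time while staying feasible. Sinha [Sin15] studied such a method on a compact convex set $X\subset\mathbb R^n$. Each iteration selects $k$ coordinates and takes a projected gradient step in them. The method can work only if, for every linear objective, every non-optimal point can be improved by changing $k$ coordinates. We call such a set *$k$-exact*. Sinha proved that this condition gives convergence on polytopes. The paper left open the treatment of intersections and the rate of convergence, which it expected to depend on $X$.

Rates are well understood for uncoupled constraints [Nes12, RT14] and for linear equations, possibly with bounds on the variables [TY09, Bec14, NP14, RHD+15]. For one equation with bounds, random pairs of coordinates give the rate $O(n^2/t)$ [NP14]. The standard tool for handling bounds is conformal decomposition into circuits [Roc69], which also underlies augmentation algorithms for linear programming [DHL15]. It needs every circuit to be an allowed direction, whereas $k$-exactness supplies only the edge directions. Analyses based on error bounds [LT93] involve condition numbers of the constraints. Other coordinate methods accept general constraints but give up feasibility or sparse updates [FB19, HKR20].

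This paper shows that the rate on $k$-exact polytopes is independent of the polytope for $k=2$, and that this fails for every $3\le k<n$. Throughout, the diameter of $X$, the smoothness of the objective and the initial gap are treated as given. The upper bounds are for uniformly random blocks.

- **Two coordinates (Theorem 3.4).** On every $2$-exact polytope the rate is $O(n^2/t)$, with an absolute constant. So if pair descent converges on a polytope for all linear objectives, it converges at the rate known for one equation with bounds. The same bound holds on limits of such polytopes, including all $\ell_p$ balls. After intersecting one of these sets with $m$ separable convex constraints, $2m+2$ coordinates give a rate that is again independent of the set (Corollary 3.5).
- **Any number of coordinates (Theorem 2.5).** On every $k$-exact polytope the rate is $O(1/t)$, with a constant that depends only on $n$, $k$ and the number $N$ of vertices. No condition number enters. The constant is exponential in $N$. For linear objectives with exact block minimization, the iteration count is linear in $N$.
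- **Three or more coordinates (Theorem 4.1).** For $3\le k<n$, dependence on $N$ is unavoidable. There are four-dimensional $k$-exact polytopes with at most $N$ vertices on which every monotone feasible $k$-coordinate method, started at a certain vertex, needs $\Omega(\log N)$ steps to close 2% of the gap. The best first step closes only a fraction $\exp(-\Omega(N^{1/3}))$.

## 2 Problem Statement and General Rates

Let $X\subset\mathbb R^n$ be a nonempty compact convex set of diameter $D$, with $n\ge2$. Let $f$ be convex with $L$-Lipschitz gradient, where $L\ge0$. We minimize $f$ over $X$.

### 2.1 Approach

A *block* is a set $S$ of $k$ coordinates, and there are $B=\binom nk$ blocks. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. Put
$$X_S(y)=\{z\in X: z_i=y_i\text{ for all }i\notin S\}.$$
The iteration of [Sin15] is
$$y^{t+1}\in\operatorname*{argmin}_{z\in X_S(y^t)}\ \nabla f(y^t)^T(z-y^t)+\frac L2\|z-y^t\|^2. \tag{1}$$
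Unless stated otherwise, $S$ is drawn uniformly and independently at each step. Write $q_S(y^t)\le 0$ for the minimum value in (1), and $\Delta_t=f(y^t)-\min_X f$. Smoothness gives $\Delta_{t+1}\le\Delta_t+q_S(y^t)$. We assume $\Delta_0>0$.

**Assumption 2.1 ($k$-exactness)** *For every $c\in\mathbb R^n$ and every $x\in X$ that does not maximize $c^Ty$ over $X$, there are a block $S$ and a point $z\in X_S(x)$ with $c^Tz>c^Tx$.*

On polytopes this agrees with the path assumption of [Sin15], which is item (c) below. The use of edge directions as improving moves is standard; see [OR04].

**Proposition 2.2** *For a polytope $X$, the following are equivalent.*

*(a) $X$ is $k$-exact.*

*(b) Every edge of $X$ has a $k$-sparse direction.*

*(c) For every linear objective, every point of $X$ is joined to an optimal point by finitely many feasible, strictly improving, $k$-sparse moves.*

**Proof** Clearly (c) implies (a).

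Assume (b), and write the starting point as a convex combination of vertices. Move these vertices, one at a time, along improving edge paths to an optimal vertex. The resulting moves of the convex combination prove (c).

Finally, suppose that an edge $[p,p+v]$ has a direction $v$ that is not $k$-sparse. Let $c_0$ expose this edge, and put $c=c_0+\varepsilon v$. Then $p$ is not optimal for $c$. The only unit vector in the tangent cone at $p$ that is orthogonal to $c_0$ is $v/\|v\|$. By compactness, all improving unit directions at $p$ approach $v/\|v\|$ as $\varepsilon\downarrow0$. For small $\varepsilon$ none is $k$-sparse, so (a) fails. ■

We make Assumption 2.1 quantitative. Let $\rho_k(X)$ be the least $\rho\in[1,\infty]$ such that, for all $x\in X$ and $c\in\mathbb R^n$,
$$\max_S\ \max_{z\in X_S(x)}c^T(z-x)\ \ge\ \frac1\rho\,\max_{z\in X}c^T(z-x). \tag{2}$$

**Proposition 2.3** *If $\rho=\rho_k(X)$ is finite, then for $t\ge1$,*
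$$\mathbb E\Delta_t\le \frac{2B\rho^2(LD^2+\Delta_0)}{t}.$$

**Proof** Put $C=LD^2+\Delta_0$. By convexity and (2), there are $S$ and $z\in X_S(y^t)$ with $\nabla f(y^t)^T(z-y^t)\le-\Delta_t/\rho$. Moving a fraction $\Delta_t/(\rho C)\le1$ of the way to $z$ shows that $q_S(y^t)\le-\Delta_t^2/(2\rho^2C)$. This block is drawn with probability $1/B$. By Jensen's inequality, $a_t=\mathbb E\Delta_t$ satisfies
$$a_{t+1}\le a_t-a_t^2/A \tag{3}$$
with $A=2B\rho^2C$. As in [Nes12], this gives $1/a_{t+1}\ge1/a_t+1/A$, and so $a_t\le A/t$. ■

### 2.2 Proof of a Rate without Condition Numbers

The difficulty in bounding $\rho_k(X)$ is that a long edge may lie far from $x$, and a facet through $x$ may block its direction. The next lemma shows that if a wide slab contains no vertex, then at least one edge crossing it has a direction that is usable at $x$.

**Lemma 2.4** *Let $X$ be any polytope of dimension $d\ge1$, and put $K=2^{d-1}$. Fix $x\in X$ and $c\in\mathbb R^n$, and call $c^T(y-x)$ the height of $y$. Suppose that $0\le a<b/K$, that $X$ has a point of height at least $b$, and that no vertex has height in $(a,b)$. Then $X$ has an edge direction $v$ with $c^Tv=1$ and*
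$$x+(b/K)v\in X.$$

**Proof** Let $\Sigma$ be the open slab of points with height in $(a,b)$. Call a face *crossing* if it meets $\Sigma$. Then $X$ is crossing and no vertex is. For a crossing face $F$, let $R_F\supseteq F$ be the subset of $\operatorname{aff}F$ defined by the inequalities of the crossing facets of $F$ alone. We need two facts.

First,
$$R_F\cap\Sigma=F\cap\Sigma. \tag{4}$$
Indeed, suppose that $p\in R_F\cap\Sigma$ is outside $F$. Join it to a point of $\operatorname{relint}F\cap\Sigma$. The segment leaves $F$ inside $\Sigma$, through a facet whose inequality $p$ violates. That facet is crossing, which contradicts $p\in R_F$.

Second, if $G$ is a crossing facet of $F$, then
$$R_F\cap\operatorname{aff}G\subseteq R_G. \tag{5}$$
Indeed, each crossing facet of $G$ equals $G\cap G'$ for another facet $G'$ of $F$. The facet $G'$ is crossing, and its inequality restricts to the required inequality on $\operatorname{aff}G$.

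We now prove the following claim by induction on $j$.

*If $F$ is a crossing face of dimension $j$ and $p\in R_F$ has height $0$, then $F$ has an edge direction $v$ with $c^Tv=1$ and $p+2^{1-j}bv\in F$.*

The point $p$ need not belong to $X$. If $j=1$, the endpoints of $F$ have heights at most $a$ and at least $b$. The point $p+bv$ is the point of $\operatorname{aff}F$ at height $b$, so it lies in $F$.

Let $j\ge2$, and choose $u\ne0$ parallel to $F$ with $c^Tu=0$. Some inequality defining $R_F$ is nonconstant along $u$, since otherwise (4) would put a whole line inside $F$. Hence there is a largest $\tau\ge0$ such that both points $p\pm\tau u$ lie in $R_F$. After changing the sign of $u$ if necessary, $p+\tau u$ lies in $\operatorname{aff}G$ for a crossing facet $G$ of $F$.

This point has height $0$ and lies in $R_G$ by (5). By induction, $G$ has an edge direction $v$ with $c^Tv=1$ and
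$$p+\tau u+2^{2-j}bv\in G\subseteq R_F.$$
Averaging with $p-\tau u$ gives $p+2^{1-j}bv\in R_F$. The height of this point is in $[b/K,b/2]\subset(a,b)$, so it lies in $F$ by (4).

The lemma is the case $F=X$, $p=x$ of the claim. ■

**Theorem 2.5** *Let $X$ be a $k$-exact polytope of dimension $d\ge1$ with $N$ vertices.*

*(a) We have $\rho_k(X)\le2^{(d-1)(N-1)}$. Consequently,*
$$\mathbb E\Delta_t\le \frac{2B\,4^{(d-1)(N-1)}(LD^2+\Delta_0)}{t}.$$

*(b) Suppose that $f$ is linear and (1) is run with $L=0$. For $0<\varepsilon<1$, the expected number of iterations until $\Delta_t\le\varepsilon\Delta_0$ is at most*
$$B\left\lceil 2^{d-1}\big(dN+\ln(1/\varepsilon)\big)\right\rceil.$$

**Proof** Put $K=2^{d-1}$. Let $H_1<\dots<H_r$ be the values of $c^Ty$ at the vertices, so that $r\le N$. For a value $\eta=c^Tx<H_r$, let $j=j(\eta)$ be the largest index $j\ge2$ with
$$H_j-\eta>K(H_{j-1}-\eta). \tag{6}$$
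The first index $i$ with $H_i>\eta$ satisfies (6). So $j$ exists and $H_j>\eta$. By maximality,
$$H_i-\eta\le K^{i-j}(H_j-\eta)\qquad(i\ge j). \tag{7}$$

Apply Lemma 2.4 with $a=\max\{H_{j-1}-\eta,0\}$ and $b=H_j-\eta$. By Proposition 2.2, some block allows a gain of at least $(H_j-\eta)/K$. By (7), this is at least $(H_r-\eta)/K^{r-j+1}$. Since $r-j+1\le N-1$, part (a) follows, using Proposition 2.3 for the rate.

For (b), take $c=-\nabla f$ and define
$$W(\eta)=K^{r-j(\eta)}\big(H_{j(\eta)}-\eta\big).$$
By (7), $H_r-\eta\le W(\eta)\le K^N(H_r-\eta)$. Inequality (6) remains true when $\eta$ increases, so $j(\eta)$ is nondecreasing. If $\eta\le\eta'<H_r$ and $j'=j(\eta')$, then (7) gives
$$W(\eta')\le K^{r-j'}(H_{j'}-\eta)\le W(\eta).$$

Call an iteration successful if it draws the block found above. Until an optimum is reached, each success either increases $j$ or multiplies $W$ by at most $1-1/K$. The index $j$ increases at most $N$ times. After $s$ successes the gap is therefore at most $K^Ne^{-(s-N)/K}\Delta_0$. This is at most $\varepsilon\Delta_0$ when $s\ge K(dN+\ln(1/\varepsilon))$. The expected wait for each success is $B$. ■

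## 3 Convergence Rates for Specific Compact Convex Sets

We now remove the dependence on $N$ for $k=2$. Let $\mathcal C_2$ be the class of Hausdorff limits of $2$-exact polytopes in $\mathbb R^n$.

Polyhedra with $2$-sparse edges were studied by Fujishige, Makino, Takabatake and Kashiwabara [FMTK04], who call them *polybasic*. They include the probability simplex, base polytopes of submodular functions, bisubmodular polyhedra, and boundary polyhedra of generalized network flows.

The class $\mathcal C_2$ also contains every nonempty set obtained from a box by imposing one constraint $\sum_i\phi_i(y_i)\le\beta$, with each $\phi_i:\mathbb R\to\mathbb R$ convex. To see this, first let the $\phi_i$ be piecewise linear. If three coordinates varied along an edge, then at a generic point of that edge all three would lie inside linear pieces and strictly between their bounds. One could then move freely in two dimensions, which is impossible on an edge. For general $\phi_i$, approximate from below. In particular, $\mathcal C_2$ contains the $\ell_p$ balls for $1\le p\le\infty$.

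### 3.1 Decomposition into Feasible Pair Moves

**Lemma 3.1** *If a polytope has $2$-sparse edges, then so does its intersection with any axis-parallel box.*

**Proof** It suffices to impose one bound, on $y_i$ say. An edge of the intersection is either part of an old edge, or the section of a two-dimensional face $F$ by a hyperplane $y_i=\text{const}$ that does not contain $F$.

In the second case, let $u,v$ be independent edge directions of $F$. The new edge is parallel to $v_iu-u_iv$. If $u_i=0$ or $v_i=0$, this vector is parallel to $u$ or $v$. Otherwise both supports contain $i$, so their union has at most three elements, and coordinate $i$ cancels. ■

Write $h_Q(c)=\max_{y\in Q}c^Ty$. The submodularity used in the next lemma is due to [FMTK04]. We include a short proof.

**Lemma 3.2** *Let $Q$ be a polytope with $2$-sparse edges and $0\in Q$. Let $c,c^1,\dots,c^p$ lie in one closed orthant. If $|c|$ is the coordinatewise maximum, or the coordinatewise minimum, of $|c^1|,\dots,|c^p|$, then*
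$$h_Q(c)\le\sum_{j=1}^p h_Q(c^j).$$

**Proof** After reflections, we may assume that the orthant is $\mathbb R^n_+$. Increase $w_j$ along a generic line parallel to $e_j$ in the open orthant. The maximizer of $w^Ty$ over $Q$ changes only by moves along edges. At each such move, the edge vector $v$ has $v_j>0$ and $w^Tv=0$. Its only other nonzero entry is therefore negative.

The maximizer is $\nabla h_Q(w)$, so $\partial_i h_Q$ is nonincreasing in $w_j$ for $i\ne j$. By integration and continuity, $h_Q$ has decreasing differences on $\mathbb R^n_+$. Hence it is submodular:
$$h_Q(w\vee w')+h_Q(w\wedge w')\le h_Q(w)+h_Q(w').$$
Since $h_Q\ge0$, we may drop either term on the left. Induction on $p$ finishes the proof. ■

The next theorem replaces the circuit decomposition. For base polytopes such a decomposition is classical [Fuj05]. Here we assume only $2$-exactness.

**Theorem 3.3** *Let $X\in\mathcal C_2$ and $x,z\in X$. There are vectors $d_S$, one for each pair $S$ of coordinates and supported on that pair, such that*
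$$x+d_S\in X\ \text{ for all }S,\qquad \sum_Sd_S=\frac{z-x}{2}.$$
*They are sign-compatible: $(d_S)_i(d_{S'})_i\ge0$ for all $S,S'$ and $i$.*

**Proof** The conclusion passes to Hausdorff limits by compactness, so let $X$ be a $2$-exact polytope. Translate and reflect so that $x=0$ and $z\ge0$. Put
$$Q=\{y\in X:0\le y\le z\},\qquad Q_S=\{y\in Q:\operatorname{supp}y\subseteq S\}.$$
By Lemma 3.1, $Q$ has $2$-sparse edges. We show that
$$h_Q(c)\le2\sum_Sh_{Q_S}(c)\qquad\text{for every }c. \tag{8}$$

Let $I=\{i:c_i>0\}$. If $I$ is empty, both sides vanish. Otherwise, for $i\in I$, obtain $c^i$ from $c$ by setting the entries in $I\setminus\{i\}$ to zero. Then $|c|$ is the coordinatewise maximum of the $|c^i|$, and Lemma 3.2 gives
$$h_Q(c)\le\sum_{i\in I}h_Q(c^i).$$

Next fix $i\in I$ and $\Lambda\ge\|c\|_\infty$. For $l\ne i$, let $c^{il}$ agree with $c^i$ on $\{i,l\}$ and equal $-\Lambda$ elsewhere. These vectors and $c^i$ lie in the orthant that is nonnegative at $i$ and nonpositive elsewhere. Moreover, $|c^i|$ is the coordinatewise minimum of the $|c^{il}|$. A second application of Lemma 3.2 gives
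$$h_Q(c^i)\le\sum_{l\ne i}h_Q(c^{il}).$$

Since $Q\subset\mathbb R^n_+$ is compact and contains $0$, we have $h_Q(c^{il})\to h_{Q_{\{i,l\}}}(c^i)$ as $\Lambda\to\infty$. This limit is at most $h_{Q_{\{i,l\}}}(c)$, because $c^i\le c$. Each unordered pair occurs at most twice, which proves (8).

Inequality (8) says that $Q\subseteq2\sum_SQ_S$. Hence $z=2\sum_Sd_S$ with $d_S\in Q_S$. These vectors are feasible and nonnegative, as required. ■

### 3.2 The Rate for Two Coordinates

**Theorem 3.4** *Let $X\in\mathcal C_2$, and run (1) with uniformly random pairs from any $y^0\in X$.*

*(a) For $t\ge1$,*
$$\mathbb E\Delta_t\le\frac{n(n-1)(LD^2+2\Delta_0)}{t}.$$

*(b) If $f$ is $\mu$-strongly convex and $\alpha=\min\{1,2\mu/L\}$, then*
$$\mathbb E\Delta_t\le\left(1-\frac{\alpha}{n(n-1)}\right)^t\Delta_0.$$
*If $f$ is linear and $L=0$, the same bound holds with $\alpha=1$.*

**Proof** Apply Theorem 3.3 to $x=y^t$ and a minimizer $z$, and put $R=\|z-x\|$. Sign-compatibility gives $\sum_S\|d_S\|^2\le R^2/4$. For any $\alpha\in[0,1]$, the point $x+\alpha d_S$ is feasible in (1). Therefore
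$$\sum_Sq_S(x)\le\frac\alpha2\nabla f(x)^T(z-x)+\frac{L\alpha^2R^2}{8}. \tag{9}$$

For (a), put $C=LD^2/2+\Delta_0$ and $\alpha=\Delta_t/C$. Since $\nabla f(x)^T(z-x)\le-\Delta_t$, the right side of (9) is at most $-\Delta_t^2/(4C)$. Averaging over the $B=n(n-1)/2$ pairs gives (3) with $A=4BC$, which proves (a).

For (b), we have $\nabla f(x)^T(z-x)\le-\Delta_t-\mu R^2/2$ and $L\alpha\le2\mu$, where $\mu=0$ in the linear case. The right side of (9) is then at most $-\alpha\Delta_t/2$. Averaging over the pairs proves (b). ■

The order $n^2$ cannot be improved for uniform sampling. On the segment joining $e_1$ and $e_2$ only one pair can move, so $\Delta_t=\Delta_0$ with probability at least $(1-1/B)^t$.

The experiments in [Sin15] suggested about $n^2$ iterations for linear programs on the simplex. Part (b) gives $O(n^2\log(1/\varepsilon))$ iterations for expected relative error $\varepsilon$ on every $2$-exact polytope.

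### 3.3 Intersections

**Corollary 3.5** *Let $X\in\mathcal C_2$. Let $Y\ne\emptyset$ be obtained from $X$ by imposing $m$ constraints. Each is either an affine equation $\Phi_r(y)=0$, or an inequality $\Phi_r(y)\le0$ with $\Phi_r:\mathbb R^n\to\mathbb R$ separable and convex. If $k=2m+2\le n$, then*
$$\rho_k(Y)\le n(n-1).$$
*In particular, $Y$ is $k$-exact and Proposition 2.3 applies. No constraint qualification is needed.*

**Proof** Fix $c$ and $x,z\in Y$, and take the vectors $d_S$ of Theorem 3.3. Put $w_{rS}=\Phi_r(x+d_S)-\Phi_r(x)$. Increments of a univariate convex function over steps of one sign are superadditive. Thus
$$\sum_Sw_{rS}\le\Phi_r\big(\tfrac{x+z}2\big)-\Phi_r(x),$$
with equality when $\Phi_r$ is affine.

Consider the linear program that maximizes $\sum_S\tau_Sc^Td_S$ subject to
$$\tau\ge0,\qquad\sum_S\tau_S\le1,\qquad\Phi_r(x)+\sum_S\tau_Sw_{rS}\le0\quad(1\le r\le m),$$
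where the last constraints are equalities for the affine equations. Since $x$ and $(x+z)/2$ lie in $Y$, the choice $\tau_S=1/\binom n2$ is feasible. Its value is $c^T(z-x)/(n(n-1))$.

An optimal vertex $\tau$ has at most $m+1$ nonzero entries. The point $x+\sum_S\tau_Sd_S$ is a convex combination of $x$ and the points $x+d_S$. It therefore lies in $X$ and, by convexity of the $\Phi_r$, in $Y$. It differs from $x$ in at most $2m+2$ coordinates, which proves (2). ■

## 4 Lower Bounds for Three or More Coordinates

We now show that Theorem 3.4 has no analogue for larger blocks, however the blocks and the monotone steps are chosen.

**Theorem 4.1** *Let $3\le k<n$. There is a linear function $F$ with the following property. For each integer $M\ge2$ there is a four-dimensional $k$-exact polytope $X_M\subset\mathbb R^n$ with $O(M^3)$ vertices and diameter at most $5\sqrt k$. It has a vertex $x^0$ with $\max_{X_M}F-F(x^0)\in[1/5,1/3]$, and the following hold.*

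*(a) We have $\rho_k(X_M)\ge\frac13(3/2)^M$.*

*(b) Let $M=4^{T+2}$ for an integer $T\ge1$. Every sequence of $T$ feasible $k$-sparse moves from $x^0$ along which $F$ does not decrease leaves at least 98% of the initial gap.*

*(c) Every Hausdorff limit of the $X_M$ along a subsequence $M\to\infty$ fails to be $k$-exact.*

The model for the construction is the region below the graph of $(y_1y_2y_3)^a$ for small $a>0$. Rising from the origin requires all four coordinates to change. We build polytopes with a similar corner whose edges are nevertheless $3$-sparse. The edges are easiest to control through the conjugate function, so we construct that first.

### 4.1 A Convex Function with Sparse Kinks

**Lemma 4.2** *For each integer $M\ge2$ there is a convex, piecewise affine, coordinatewise nonincreasing function $h:\mathbb R^3\to\mathbb R$ with $O(M^3)$ pieces and the following properties.*

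*(i) For $s\in\{0,\dots,M\}^3$, we have $h(2^{s_1},2^{s_2},2^{s_3})=(2/3)^{s_1+s_2+s_3}$.*

*(ii) The kinks of $h$ lie in finitely many planes with $2$-sparse normals.*

*(iii) We have $\partial_ih=-1$ for $u_i<1$ and $\partial_ih=0$ for $u_i>2^M$. Also $h(u)\ge\sum_i(1-u_i)_+$.*

**Proof** For $\xi\in[0,1]^3$, put $b_{ij}=(\xi_i+\xi_j-1)_+$ and
$$H(\xi)=1-\frac13\sum_i\xi_i+\frac19\sum_{i<j}b_{ij}-\frac1{27}\min_{i<j}b_{ij}.$$

The function $\sum b_{ij}-\min b_{ij}$ is the largest sum of two of the $b_{ij}$, so it is convex. The nonlinear part of $H$ equals
$$\frac2{27}\sum b_{ij}+\frac1{27}\Big(\sum b_{ij}-\min b_{ij}\Big),$$
so $H$ is convex. Its kinks lie in the six planes $\xi_i+\xi_j=1$ and $\xi_i=\xi_j$.

Away from these planes,
$$-\tfrac13\le\partial_iH\le-\tfrac19. \tag{10}$$
Indeed, the sum of the $b_{ij}$ contributes $0$, $1/9$ or $2/9$ to $\partial_iH$. The minimum contributes $0$ or $-1/27$, and the latter only when all $b_{ij}$ are positive.

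If $\xi_3=0$, then $b_{13}=b_{23}=0$. If $\xi_3=1$, then $b_{13}=\xi_1$, $b_{23}=\xi_2$, and the minimum is $b_{12}$. Substitution gives
$$H(\xi_1,\xi_2,1)=\tfrac23H(\xi_1,\xi_2,0), \tag{11}$$
and the same identity holds in the other coordinates.

For $s\in\{0,\dots,M-1\}^3$, define on the box $\prod_i[2^{s_i},2^{s_i+1}]$
$$h(u)=(2/3)^{s_1+s_2+s_3}H(\xi),\qquad\xi_i=2^{-s_i}u_i-1.$$
By (11), these definitions agree on shared faces and give (i). Extend $h$ to $\mathbb R^3$ by
$$h(u)=h(\bar u)+\sum_i(1-u_i)_+,$$
where $\bar u$ is the nearest point of $[1,2^M]^3$. The result is continuous and coordinatewise nonincreasing, and it satisfies (ii) and (iii). It has $(M+2)^3$ cells, counting the unbounded ones. On each cell it is convex and has at most $64$ pieces.

It remains to check convexity across the faces between cells. Across a face $u_i=\text{const}$, continuity implies that only $\partial_ih$ can jump. Put $\kappa=(2/3)^{s_1+s_2+s_3}2^{-s_i}$. By (10), this derivative lies in $[-\kappa/3,-\kappa/9]$ in cell $s$. In cell $s+e_i$ the factor $\kappa$ is divided by $3$, so the derivative lies in $[-\kappa/9,-\kappa/27]$. The jump is therefore nonnegative. The same bounds apply in the unbounded cells, where $H$ is restricted to a face of the cube.

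At $u_i=1$ the derivative rises from $-1$ to at least $-1/3$. At $u_i=2^M$ it rises to $0$. So $h$ is convex along generic lines, and by continuity along all lines. ■

### 4.2 Proof of Theorem 4.1

We first take $k=3$ and $n=4$. Define
$$U(y)=\inf_{u\in\mathbb R^3}\big(h(u)+u^Ty\big).$$
This function is concave and piecewise affine. By (iii), it is finite exactly on $[0,1]^3$ and is nonnegative there. Taking $u=(1,1,1)$ shows that $U\le4$. Conjugate duality gives
$$h(u)=\max_{y\in[0,1]^3}\big(U(y)-u^Ty\big), \tag{12}$$
and the set of maximizers is $-\partial h(u)$. Put
$$X_M=\{(y,w):y\in[0,1]^3,\ -1\le w\le U(y)\}.$$

*The edges are $3$-sparse.* Consider an edge exposed by the functional $\gamma w-u^Ty$.

- If $\gamma<0$, it is an edge of the bottom cube, so its direction is $1$-sparse.
- If $\gamma=0$, it is parallel to the $w$-axis.
- If $\gamma>0$, rescale so that $\gamma=1$. The edge is the graph of $U$ over the segment $-\partial h(u)$. Near $u$, the function $h$ has a kink across a plane normal to this segment. By (ii), at most two coordinates of $y$ vary along the edge.

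Thus $X_M$ is $3$-exact by Proposition 2.2. Its vertices are the eight bottom vertices and one for each affine piece of $h$, so there are $O(M^3)$ of them.

*The objective.* Let
$$F(y,w)=w-2(y_1+y_2+y_3),\qquad x^0=(0,U(0)).$$
By (12) and (i), $\max F=h(2,2,2)=8/27$. Also $F(x^0)=\inf h=(2/3)^{3M}$. For $M\ge2$ the initial gap lies in $[1/5,1/3]$.

Every $3$-sparse move fixes either $w$ or some $y_j$. This is the only property of the moves that we use.

*Proof of (a).* A move from $x^0$ that fixes $w$ cannot increase $F$, since $y\ge0$. Suppose instead that it keeps $y_j=0$. Take $u_j=2^M$ and the other two entries of $u$ equal to $2$. The inequality $w\le h(u)+u^Ty$ gives $F\le(2/3)^{M+2}$ at the new point. Hence
$$\rho_3(X_M)\ge\tfrac15(3/2)^{M+2}\ge\tfrac13(3/2)^M.$$

*Proof of (b).* Take $u_j=2^s$ and the other two entries equal to $1$. This shows that every point of $X_M$ satisfies
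$$w\le(2/3)^s+2^sy_j+\sum_{i\ne j}y_i\qquad(s=0,\dots,M;\ j=1,2,3). \tag{13}$$
Along the given sequence $F\ge0$, so $\sum_iy_i\le w/2$ at every point.

Consider a move from $(y,w)$ to $(y',w')$. If $w'\ne w$, then $y'_j=y_j\le w/2$ for some $j$. Applying (13) at the new point gives $w'\le(2/3)^s+2^{s-1}w+w'/2$. That is,
$$w'\le2(2/3)^s+2^sw. \tag{14}$$

We claim that after $t\le T$ moves,
$$w\le3(2/3)^{M/4^t}.$$
This is true for $t=0$. For the induction step, put $s=M/4^{t+1}\ge16$. If $w$ does not change, there is nothing to prove. Otherwise (14) gives
$$w'\le(2/3)^s\big(2+3(16/27)^s\big)\le3(2/3)^s.$$
After $T$ moves we therefore have $F\le w\le3(2/3)^{16}<0.005$. Since $F(x^0)>0$ and $\max F=8/27$, at least 98% of the gap remains.

*Proof of (c).* A limit set contains the origin and has $\max F=8/27$. It satisfies $y\ge0$, and it satisfies (13) for every $s$. Letting $s\to\infty$ shows that $F\le0$ whenever some $y_j=0$. Also $F\le0$ whenever $w=0$. So the origin is not optimal, and no $3$-sparse move improves it.

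*General $k$ and $n$.* Replace $w$ by $k-2$ coordinates constrained to be equal, and add coordinates fixed at zero to reach dimension $n$. The edges become $k$-sparse. A feasible $k$-sparse move that changes $w$ still fixes some $y_j$, so the arguments above apply unchanged. The diameter is at most $\sqrt{3+25(k-2)}\le5\sqrt k$. ■

Iteration (1) with $f=-F$ is monotone for every $L\ge0$ and every rule for choosing blocks. Part (b) therefore rules out any rate that depends only on $n$, $k$, $L$, $D$ and $\Delta_0$. Assuming that $X$ is well rounded does not help: for $k=3$ and $n=4$, every $X_M$ contains a unit cube and lies in a $1\times1\times1\times5$ box.

## 5 Conclusion

For two coordinates, the condition that makes coordinate descent converge on a polytope already forces the rate $O(n^2/t)$, and this rate passes to limits of such polytopes. For $3\le k<n$ there is no rate uniform over $k$-exact polytopes, and exactness itself can be lost in the limit. For every $k$, however, the rate on a $k$-exact polytope is controlled by the dimension and the number of vertices, with no condition number.

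We have not determined the exact dependence on $N$ for $k\ge3$. For fixed $n$ and $k$, a linear objective and exact block minimization, the worst-case expected time to halve the gap lies between $\Omega(\log N)$ and $O(N)$. For general smooth objectives our upper bound is exponential in $N$. Theorem 4.1(a) shows that a polynomial bound cannot come from the one-step inequality (2) alone.
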